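\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Risk}{Risk}

\title{Edge Exchangeable Graphs:\\ Prediction of Neighbourhoods and Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent edges from an arbitrary unknown measure and predict the graph formed by $m\ge n$ edges. Suppose that the expected number of observed vertices is at least $v\to\infty$. If $m=o(n\log v)$, then the number of components, and the number of vertices with any given bounded neighbourhood (not explored beyond vertices of large degree), can be predicted up to a vanishing fraction of the future vertex count. We also give minimax lower bounds, valid for $n\ge v^2$. The horizon $n\log v$ is sharp. For fixed $m/n>1$, neighbourhood counts have polynomially small error, the optimal error for the number of components is $(\log v)^{-1+o(1)}$, and the size of the largest component cannot be predicted consistently.
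\end{abstract}

\section{Introduction}

\subsection{Model}

We use the edge exchangeable model of \cite{CD,CCB,Janson}, in the notation of \cite{Eriksson}. Let $\N_2$ be the set of two-element subsets of $\N$ and let $\mu$ be a probability measure on it.

\begin{definition}
Let $e_1,e_2,\ldots$ be independent with law $\mu$. The multigraph $G_n$ has edges $e_1,\ldots,e_n$ and vertex set $V_n:=e_1\cup\cdots\cup e_n$. We put $v_n:=\E|V_n|$.
\end{definition}

The measure is unknown. We see $G_n$, including its edge multiplicities, and wish to describe $G_m$ for some $m\ge n$.

\begin{definition}
A \textbf{statistic} is an isomorphism invariant real function $F$ of a graph, evaluated after merging parallel edges. A \textbf{predictor} $\hat F$ is a possibly randomized function of $n$, $m$ and the isomorphism class of the multigraph $G_n$. Its error and the minimax risk are
\[
\err(\hat F):=\min\left\{1,\frac{|\hat F-F(G_m)|}{|V_m|}\right\},\qquad
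\Risk_F(n,m,v):=\inf_{\hat F}\sup_{\mu:\,v_n\ge v}\E[\err(\hat F)].
\]
\end{definition}

\subsection{Contributions}

We determine how far ahead the local structure and the number of components can be predicted. The first two results hold for every $\mu$ and all $m\ge n$.
\begin{itemize}
\item Explore the neighbourhood of a vertex to depth $d$, stopping at vertices of degree greater than $d$. The number of vertices of $G_m$ giving any specified outcome can be predicted with expected error at most $C_d\,v_n^{-n/(400m)}$ (Theorem~\ref{thm:local}).
\item The number $K$ of components can be predicted with expected error at most $Cm/(n\log v_n)$ (Theorem~\ref{thm:components}).
\end{itemize}
The remaining results are minimax statements for $v\to\infty$ and $n\ge v^2$. The hard measures depend on $n$, $m$ and $v$.
\begin{itemize}
\item $\Risk_K\to0$ if and only if $m=o(n\log v)$. The same holds for the numbers of vertices and of leaves (Corollary~\ref{cor:sharp}).
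\item If $m/n$ tends to a constant greater than one, then $\Risk_K=(\log v)^{-1+o(1)}$ (Corollary~\ref{cor:sharp}). Our two bounds differ by a power of $\log\log v$, and we do not determine the correct power.
\item For the size of the largest component, the risk is at least $\frac12-o(1)$ as soon as $m\ge(1+\delta)n$ for a fixed $\delta>0$ (Theorem~\ref{thm:giant}).
\end{itemize}

\subsection{Structure}

Subsections~\ref{sec:motivation} and~\ref{sec:related} give motivation and describe earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:extra} proves a general extrapolation theorem, which is applied to neighbourhoods in Section~\ref{sec:local} and to components in Section~\ref{sec:comp}. The lower bounds are in Section~\ref{sec:lower}. Two computations are deferred to the appendices.

\subsection{Motivation}\label{sec:motivation}

\subsubsection{Motivating Prediction}

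The results of \cite{Janson,Eriksson} describe the graphs in terms of $\mu$. For example, \cite{Eriksson} decides by a series in $\mu$ and the connectedness of its support whether the graphs are connected from some time on. A statistician has only $G_n$, and many of the edges that will shape $G_m$ have not appeared in it. Someone who records the phone calls within an organization may ask how many members further recording will reveal. This is the generalized unseen species problem of \cite{Eriksson26}. It is equally natural to ask how those members will be linked, and into how many separate groups they will fall.

\subsubsection{Motivating Our Normalization}

Errors in the unseen species problem are usually compared with the number of samples. For every fixed $\mu$, however, $v_m=o(m)$, so the prediction zero already has error $o(m)$ for all our statistics. We therefore compare with $|V_m|$. This makes the results informative for every fixed measure of infinite support. It also shows that the ratio $m/n$ which can be reached is governed by the number of vertices seen.

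\subsection{Related Work}\label{sec:related}

\subsubsection{Previous Work on Prediction}

If $\mu$ is supported on a matching, the components are the distinct edges and our problem is the classical unseen species problem. Good and Toulmin \cite{GT} treated $m\le2n$. The horizon $n\log n$ was reached by Orlitsky, Suresh and Wu \cite{OSW}, who proved it optimal, and by Valiant and Valiant \cite{VV}. Polyanskiy and Wu \cite{PW} found the polynomial rate for fixed $m/n$ up to logarithms.

The closest work is Eriksson's \cite{Eriksson26}, which predicts the number of vertices of an edge exchangeable hypergraph with bounded edge sizes. For that statistic, with errors compared to the sample size, its exponent is much better than ours. We have not optimized constants. Our subject is statistics that depend on how the edges fit together.

Our weights are a shifted form of the Poisson smoothing of \cite{OSW}, and the integral identity in Appendix~\ref{app:smooth} follows their analysis. Theorem~\ref{thm:horizon} adapts the moment matching lower bound of \cite{WY,OSW} to our normalization.

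\subsubsection{Comparisons to Other Sampling Models}

Frank \cite{Frank} and Klusowski and Wu \cite{KW} estimate the number of components of a fixed graph from a random induced subgraph. There the sampling probability is known, whereas here each edge has its own unknown rate. Discarding large components is standard in sublinear algorithms \cite{CRT}, and Peng and Sohler \cite{PS} recognize small components in a random edge stream through canonical spanning trees. Comparing short cycles with long ones is a familiar source of lower bounds for such problems.

Aldous and Li \cite{AL} estimate functionals of an unknown weighted graph from the Poissonized version of our data. For graphex processes, edge counts are extrapolated under a tail assumption in \cite{NRSV}.

\section{Preliminaries and Notation}\label{sec:prelim}

A \textbf{point} is an element $(e,u)$ of $\Omega:=\N_2\times[0,1]$, regarded as a copy of the edge $e$ with mark $u$. A \textbf{configuration} $\xi$ is a finite set of points with distinct marks. Its edges form a multigraph $G(\xi)$ with vertex set $V(\xi)$.

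Let $z_1,z_2,\ldots$ be independent with law $\nu:=\mu\otimes\mathrm{Leb}$ and put $\eta_n:=\{z_1,\ldots,z_n\}$, so that we may take $G_n=G(\eta_n)$. Let $\xi_t$ be a Poisson process of intensity $t\nu$. It has the law of $\eta_N$ for an independent $N\sim\Poi(t)$. With $M_x:=\sum_{e\ni x}\mu(\{e\})$ we have
\[
v_n=\sum_x\bigl(1-(1-M_x)^n\bigr),\qquad v(t):=\E|V(\xi_t)|=\sum_x(1-\ee^{-tM_x}).
\]

\begin{lemma}\label{lem:vertices}
The sequence $v_n$ increases, $v_n/n$ decreases and $2\le v_n\le2n$. Moreover $v(n)\le v_n\le 2v(n)$, $v(\theta t)\le(1+\theta)v(t)$ for $\theta>0$, and
\[
P\bigl(|V_n|\notin[v_n/2,2v_n]\bigr)\le 8/v_n.
\]
\end{lemma}
\begin{proof}
We have $2\le|V_n|\le2n$. The other claims about expectations follow termwise from concavity and
\[
1-\ee^{-nM}\le1-(1-M)^n\le\min(1,nM)\le2(1-\ee^{-nM}).
\]
Deleting one of the $n$ edges loses at most two vertices, and these losses sum to at most $|V_n|$. The Efron--Stein inequality gives $\V[|V_n|]\le2v_n$, and Chebyshev's inequality finishes the proof.
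\end{proof}

We use two standard facts \cite[Theorems 4.4 and 18.7]{LP}. The Mecke formula says that, for bounded measurable $\phi$,
\begin{equation}\label{eq:mecke}
\E\sum_{T\subset\xi_t,\,|T|=j}\phi(T,\xi_t\setminus T)=\frac{t^j}{j!}\int\E[\phi(T,\xi_t)]\,\nu^{\otimes j}(dT).
\end{equation}
The Poincar\'e inequality, rewritten with the Mecke formula, says that for square integrable $\phi(\xi_t)$,
\begin{equation}\label{eq:poincare}
\V[\phi(\xi_t)]\le\E\sum_{z\in\xi_t}\bigl(\phi(\xi_t)-\phi(\xi_t\setminus\{z\})\bigr)^2.
\end{equation}

\section{Extrapolation}\label{sec:extra}

We will express our statistics through events in which a few specified points are present and a specified region is empty.

\begin{definition}
A \textbf{pattern} of \textbf{order} $j\ge1$ is a triple $(A,T,B)$, where $T$ is a configuration of $j$ points, $A$ is a nonempty subset of $V(T)$, $B\subset\Omega\setminus T$, and the edge of every point of $T\cup B$ meets $A$. It is \textbf{realized} in $\xi$ if $T\subset\xi$ and $\xi\cap B=\emptyset$.

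Consider a measurable family of patterns of order $j$, invariant under relabelling the vertices, in which $B$ is determined by $(A,T)$. It has \textbf{overlap} $b$ if, in every configuration, each vertex lies in the set $A$ of at most $b$ realized patterns. The number $F(\xi)$ of realized patterns is then called a \textbf{pattern count} of order $j$ and overlap $b$.
\end{definition}

\begin{example}\label{ex:vertices}
Take $A=\{x\}$ and $T=\{(e,u)\}$ with $x\in e$, and let $B$ consist of all $(e',u')$ with $x\in e'$ and $u'<u$. This pattern is realized when $(e,u)$ is the point of lowest mark at $x$. Hence $|V(\xi)|$ is a pattern count of order one and overlap one.
\end{example}

For the rest of this section fix a pattern count $F$ of order $j$ and overlap $b$, and let $f(t):=\E[F(\xi_t)]$. Since $F(\xi)\le b|V(\xi)|$,
\begin{equation}\label{eq:alltimes}
f(t)\le b\,v(t)\quad\text{for every }t>0.
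\end{equation}
For a function $g$ on the non-negative integers define
\[
F_g(\xi):=\sum_{(A,T,B):\,T\subset\xi}g(|\xi\cap B|),
\]
where the sum is over the family. The indicator of $\{0\}$ gives $F$ itself.

A vertex of large degree can belong to a huge number of the sets $T$. The next lemma shows that this is harmless if $g$ decays geometrically. Its first step is the usual probabilistic argument for set-pair inequalities.

\begin{lemma}\label{lem:stable}
Suppose $|g(i)|\le4^{-i}$ for all $i$. For $z\in\xi$ let $\Delta_z:=|F_g(\xi)-F_g(\xi\setminus\{z\})|$. Then
\[
\sum_{z\in\xi}\Delta_z\le16^jb\,|V(\xi)|\qquad\text{and}\qquad\V[F_g(\xi_t)]\le(16^jb)^2\,v(t).
\]
\end{lemma}
\begin{proof}
Keep each point of $\xi$ independently with probability $\frac12$. A pattern with $T\subset\xi$ is realized in the result with probability $2^{-j-|\xi\cap B|}$. Thus for every vertex $x$,
\begin{equation}\label{eq:thin}
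\sum_{(A,T,B):\,T\subset\xi,\ x\in A}2^{-|\xi\cap B|}\le2^jb.
\end{equation}
In particular $|F_g(\xi)|\le2^jb|V(\xi)|$, so $F_g(\xi_t)$ is square integrable.

Consider a pattern with $T\subset\xi$ and $|\xi\cap B|=i$. Deleting $z$ changes its term only if $z\in T\cup B$, and then by at most $5\cdot4^{-i}$. In that case $A$ contains an endpoint of $z$, so \eqref{eq:thin} gives $\Delta_z\le10\cdot2^jb$. The pattern is affected by at most $j+i\le j2^i$ points, so summing \eqref{eq:thin} over $x\in V(\xi)$ gives $\sum_z\Delta_z\le5j2^jb|V(\xi)|$. This proves the first claim. The second follows from \eqref{eq:poincare}, because $50j4^j\le16^{2j}$.
\end{proof}

The Good--Toulmin weights $(1-r)^i$ satisfy $\E[(1-r)^{\Poi(\lambda)}]=\ee^{-r\lambda}$, but they do not decay. We need a smoothed version whose bias falls off rapidly in $\lambda$, since the bias will be summed over all patterns.

\begin{lemma}\label{lem:smooth}
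Let $r\ge2$, let $k\ge1$ be an integer and put
\[
g(i):=(1-r)^i\,P\bigl(\Poi(12k)\ge i+2k\bigr).
\]
Then $|g(i)|\le\ee^{48kr}4^{-i}$, and for every $\lambda\ge0$,
\[
\bigl|\E[g(\Poi(\lambda))]-\ee^{-r\lambda}\bigr|\le3\cdot256^{-k}\left(1+\frac{r\lambda}{2k}\right)^{-k}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:smooth}. To sum the bias, we will bound it by an average of the true expectations $f(t)$ over all times, where \eqref{eq:alltimes} applies.

\begin{theorem}\label{thm:extra}
Let $s>0$, $r\ge2$ and $k>j$, and let $g$ be as in Lemma~\ref{lem:smooth}. For every $\mu$,
\[
\E\bigl|r^jF_g(\xi_s)-f(rs)\bigr|\le b\left(\ee^{-k}v(rs)+\ee^{50kr}\sqrt{v(s)}\right).
\]
\end{theorem}
\begin{proof}
Define a finite measure on $[0,1]$ by
\[
W(\cdot):=\frac1{j!}\int\sum_{A}1\{\nu(B)\in\cdot\}\,\nu^{\otimes j}(dT),
\]
where the sum is over the patterns $(A,T,B)$ of the family with the given $T$. Put $m:=rs$. By \eqref{eq:mecke},
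\[
f(t)=t^j\!\int\ee^{-t\beta}\,W(d\beta),\qquad
\E[r^jF_g(\xi_s)]=m^j\!\int\E[g(\Poi(s\beta))]\,W(d\beta).
\]
Since $k\ge j+1$, for $x\ge0$ we have
\[
\left(1+\frac x{2k}\right)^{-k}\le\left(1+\frac x{2k}\right)^{-j-1}
=\frac{(2k)^j}{j!}\int_0^\infty\theta^j\ee^{-\theta x}\,2k\ee^{-2k\theta}\,d\theta.
\]
Use this with $x=m\beta$ in Lemma~\ref{lem:smooth}, and note that $(2k)^j/j!\le\ee^{2k}$. By Tonelli's theorem, \eqref{eq:alltimes} and Lemma~\ref{lem:vertices},
\begin{align*}
\bigl|\E[r^jF_g(\xi_s)]-f(m)\bigr|
&\le3\cdot256^{-k}\ee^{2k}\int_0^\infty f(\theta m)\,2k\ee^{-2k\theta}\,d\theta\\
&\le6\cdot256^{-k}\ee^{2k}\,b\,v(m)\le\ee^{-k}b\,v(m).
\end{align*}
By Lemmas~\ref{lem:stable} and~\ref{lem:smooth}, the standard deviation of $r^jF_g(\xi_s)$ is at most $(16r)^j\ee^{48kr}b\sqrt{v(s)}$. As $16r\le\ee^{2r}$ for $r\ge2$, the theorem follows.
\end{proof}

We now define the predictor for a fixed number of edges. Given $G_n$ and $m\ge n$, set
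\[
r:=\frac{2m}n,\qquad k:=\left\lfloor\frac{\log|V_n|}{200r}\right\rfloor.
\]
Draw an independent $N\sim\Poi(n/2)$. If $N>n$ or $k\le j$, put $\hat F:=0$. Otherwise choose $N$ of the $n$ edges uniformly without replacement, give them independent uniform marks to obtain a configuration $\xi$, and put $\hat F:=r^jF_g(\xi)$. We use the same $N$ and $\xi$ for all pattern counts. For the analysis, define
\begin{gather*}
\kappa:=\left\lfloor\frac{n\log(v_n/2)}{400m}\right\rfloor,\\
\mathcal E:=\{N\le n,\ v_n/2\le|V_n|\le2v_n,\ |V_m|\ge v_m/2\}.
\end{gather*}

\begin{proposition}\label{prop:discrete}
We have $P(\mathcal E^c)\le20\ee^{-\kappa}$, and $k\in\{\kappa,\kappa+1\}$ on $\mathcal E$. If $j<\kappa$, then each of
\[
\E\bigl[1_{\mathcal E}|\hat F-f(m)|\bigr]\qquad\text{and}\qquad\E|F(\eta_m)-f(m)|
\]
is at most $6b\,\ee^{-\kappa}v_m$. Consequently,
\begin{equation}\label{eq:discrete}
\E\left[1_{\mathcal E}\frac{|\hat F-F(\eta_m)|}{|V_m|}\right]\le24b\,\ee^{-\kappa}.
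\end{equation}
\end{proposition}

We deduce this from Theorem~\ref{thm:extra} in Appendix~\ref{app:depois}.

\section{Neighbourhoods}\label{sec:local}

In this section parallel edges are merged. For a set $A$ of vertices of $G$, let $G\langle A\rangle$ be the graph formed by all edges that meet $A$.

\begin{definition}
Fix $d\ge1$. A \textbf{hub} is a vertex with more than $d$ neighbours. If $x$ is not a hub, let $A_x$ be the set of vertices joined to $x$ by a path of length at most $d$ that contains no hub. The \textbf{$d$-type} of $x$ is the isomorphism class of $(G\langle A_x\rangle,A_x,x)$. All hubs share one further type. We write $N_\tau(G)$ for the number of vertices of type $\tau$.
\end{definition}

There are finitely many $d$-types. The type of $x$ gives its degree if that is at most $d$, and it gives the whole ball of radius $d$ around $x$ if that ball contains no hub.

\begin{lemma}\label{lem:types}
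Each $N_\tau$ is a finite linear combination of pattern counts.
\end{lemma}
\begin{proof}
By Example~\ref{ex:vertices} and subtraction, it suffices to treat the types of non-hubs. Call $(x,A)$ admissible if $x\in A$, the set $A$ contains no hub, and every vertex of $A$ is within distance $d$ of $x$ in the subgraph induced by $A$. Its \emph{shape} $S(x,A)$ is the isomorphism class of $(G\langle A\rangle,A,x)$. Admissibility can be read from the shape, and there are finitely many admissible shapes. For a non-hub $x$, the pair $(x,A_x)$ is admissible, and $A\subset A_x$ for every admissible $(x,A)$.

The shape of $(x,A)$ determines the multiset of shapes of admissible pairs $(x,A')$ with $A'\subset A$. By recursion on $|A|$ we may therefore define numbers $c(S)$, not depending on $G$, such that
\[
\sum_{A'\subset A:\ (x,A')\text{ admissible}}c(S(x,A'))=1\{S(x,A)=\tau\}.
\]
Taking $A=A_x$ and summing over $x$ gives $N_\tau=\sum_Sc(S)X_S$, where $X_S$ counts the pairs of shape $S$. Up to a constant factor for the choice of root, $X_S$ is the number of sets $A$ for which $(G\langle A\rangle,A)$ is isomorphic to $S$ with its root forgotten.

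To count these sets, take all $(A,T)$ such that the edges of $T$ are distinct and $(G(T),A)$ has this unrooted shape. Let $B$ consist of the points $(e,u)$ such that $e$ meets $A$ and either $e$ is not an edge of $T$, or $u$ is less than the mark of $e$ in $T$. The pattern is realized exactly when $G\langle A\rangle=G(T)$ and $T$ consists of the lowest marked copy of each of these edges. Each of the desired sets thus gives exactly one realized pattern. Such a set is connected, has bounded size and contains only vertices of degree at most $d$, so the overlap is bounded in terms of $d$.
\end{proof}

\begin{theorem}\label{thm:local}
For every $d$-type $\tau$ there is a predictor $\hat N_\tau$ such that, for all $\mu$ and all $m\ge n$,
\[
\E[\err(\hat N_\tau)]\le C_d\,v_n^{-n/(400m)},
\]
where $C_d$ depends only on $d$.
\end{theorem}
\begin{proof}
Write $N_\tau=\sum_ic_iF_i$, where $F_i$ is a pattern count of order $j_i$ and overlap $b_i$, and put $\hat N_\tau:=\sum_ic_i\hat F_i$. If $\kappa>\max_ij_i$, Proposition~\ref{prop:discrete} bounds the expected error by $(20+24\sum_i|c_i|b_i)\ee^{-\kappa}$. Otherwise the error is at most $1\le\ee^{\max_ij_i}\ee^{-\kappa}$. Finally, $\ee^{-\kappa}\le3v_n^{-n/(400m)}$.
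\end{proof}

\begin{example}
For the measures $\mu(\{x,y\})\propto(xy)^{-\gamma}$ with $\gamma>1$, studied in \cite{Janson,Eriksson}, we have $M_x\asymp x^{-\gamma}$ and hence $v_n\asymp n^{1/\gamma}$. The error tends to zero whenever $m=o(n\log n)$, although the predictor makes no use of the form of $\mu$.
\end{example}

The predictions can be assembled into one fitted model. Let $p_d(G)$ be the law of the $d$-type of a uniformly chosen vertex of $G$.

\begin{corollary}
There is a rule that computes a measure $\hat\mu$ from $G_n$ and $m$ and has the following property. Suppose that $v_n\to\infty$ and $n\le m=o(n\log v_n)$, where $\mu$ may depend on $n$. Let $\hat G_m$ consist of $m$ independent edges from $\hat\mu$. Then for every $d$,
\[
d_{TV}\bigl(p_d(\hat G_m),p_d(G_m)\bigr)\to0\quad\text{in probability}.
\]
\end{corollary}
\begin{proof}
Normalize the positive parts of the $\hat N_\tau$ to obtain a law $\hat p_d$, chosen arbitrarily if they all vanish. We have $\kappa\to\infty$ and $\sum_\tau\E[N_\tau(G(\xi_m))]=v(m)\ge v_m/2$. Proposition~\ref{prop:discrete} therefore shows that $\hat p_d$ and $p_d(G_m)$ are both within $o(1)$, in probability, of the deterministic law $\tau\mapsto\E[N_\tau(G(\xi_m))]/v(m)$.

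Given the $\hat p_d$, let $D(\mu')$ be the expectation of $\sum_d2^{-d}d_{TV}(p_d(G'),\hat p_d)$, where $G'$ consists of $m$ fresh edges from $\mu'$. Then $D(\mu)\to0$ in probability. The function $D$ is continuous in total variation, and the finitely supported measures with rational masses form a countable dense set. Let $\hat\mu$ be the first of them that minimizes $D$ to within $1/n$. Then $D(\hat\mu)\le D(\mu)+1/n$, and the triangle inequality completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:local} fails for full balls, even of radius one, so some restriction at hubs is needed. Let $m\ge2n$, give $\{1,2\}$ mass $1/m$, and spread the remaining mass evenly over the edges $\{1,x\}$ and $\{2,x\}$ with $3\le x\le\sqrt n$. With probability tending to one, all the latter edges are in $G_n$. With probability at least $\frac12$, the edge $\{1,2\}$ is not, and its conditional probability of being in $G_m$ is then bounded away from zero and one. This one edge decides whether every vertex or no vertex lies in a triangle.
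\end{remark}

\section{Components}\label{sec:comp}

The number $K$ of components is not determined by neighbourhoods of any fixed depth, so we need patterns of growing order. Specifying all edges of a component could make the order quadratic in its size. A spanning tree suffices.

\begin{lemma}\label{lem:mst}
The number $K_j$ of components with exactly $j+1$ vertices is a pattern count of order $j$ and overlap one.
\end{lemma}
\begin{proof}
Take all $T$ whose $j$ edges form a tree, and put $A:=V(T)$. Let $B$ consist of all $(e,u)$ with $|e\cap A|=1$, together with all $(e,u)$ such that $e\subset A$ and $u$ is less than the largest mark on the path in $T$ joining the ends of $e$.

Suppose $T\subset\xi$. The first part of $B$ misses $\xi$ exactly when $A$ is the vertex set of a component. By the cycle criterion, the second part misses $\xi$ exactly when $T$ is a minimum spanning tree of $A$, with the marks as weights. That tree is unique because the marks are distinct.
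\end{proof}

\begin{theorem}\label{thm:components}
There are a predictor $\hat K$ and an absolute constant $C$ such that, for all $\mu$ and all $m\ge n$,
\[
\E[\err(\hat K)]\le\frac{Cm}{n\log v_n}.
\]
\end{theorem}
\begin{proof}
Put $\hat K:=\sum_{1\le j\le k-2}\hat K_j$. We may assume $n\log v_n\ge1600m$, since otherwise the bound is trivial for $C\ge1600$. Then $\kappa\ge n\log v_n/(1600m)\ge1$.

At most $|V_m|/k$ components have $k$ or more vertices. On $\mathcal E$ we have $\kappa\le k\le\kappa+1$, so
\[
|\hat K-K(G_m)|\le\frac{|V_m|}\kappa+\sum_{1\le j<\kappa}|\hat K_j-K_j(G_m)|.
\]
By Lemma~\ref{lem:mst} and Proposition~\ref{prop:discrete},
\[
\E[\err(\hat K)]\le20\ee^{-\kappa}+\frac1\kappa+24\kappa\ee^{-\kappa}=O(1/\kappa).\qedhere
\]
\end{proof}

\section{Unpredictability}\label{sec:lower}

Throughout this section $\delta>0$ is fixed and $R:=m/n$. Limits are taken along any sequence of triples $(n,m,v)$ with
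\[
v\to\infty\qquad\text{and}\qquad m\ge n\ge v^2,
\]
and \emph{whp} means with probability tending to one.

A \textbf{design} is a random finitely supported family $\lambda=(\lambda_e)_{e\in\N_2}$ of non-negative intensities. Given $\lambda$, let $H_t(\lambda)$ be the multigraph with independent $\Poi(t\lambda_e)$ copies of each edge $e$ and no isolated vertices. We use Le Cam's two-prior method in the following form.

\begin{lemma}\label{lem:lecam}
Let $F$ be a statistic that changes by at most two when an isolated edge is added. Suppose that designs $\lambda^+,\lambda^-$ satisfy the following.
\begin{enumerate}
\item[(a)] $\E\sum_e\lambda^\pm_e=o(v^2)$, and whp the conditional expectation of the number of vertices of $H_1(\lambda^\pm)$ given $\lambda^\pm$ is at least $v$.
\item[(b)] The laws of the isomorphism classes of $H_1(\lambda^+)$ and $H_1(\lambda^-)$ are at total variation distance $o(1)$.
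\item[(c)] There are deterministic $a$ and $U\ge\Gamma\to\infty$ such that whp $F(H_R(\lambda^+))\ge a+\Gamma$, $F(H_R(\lambda^-))\le a$, and both graphs have at most $U$ vertices.
\end{enumerate}
Then $\Risk_F(n,m,v)\ge(\frac12-o(1))\Gamma/U$.
\end{lemma}
\begin{proof}
For either design, $Y:=\sum_e\lambda_e/n$ tends to zero in probability. When $Y<1$, let $\mu$ give mass $\lambda_e/n$ to each $e$ in the support of $\lambda$, and mass $1-Y$ to one further edge disjoint from these. Otherwise choose $\mu$ arbitrarily. By (a) and $v_n\ge v(n)$, whp this measure has $v_n\ge v$.

For any $l$, the binomial law with parameters $l$ and $Y$ is within total variation distance $Y$ of $\Poi(lY)$ \cite{BH}. After removal of the extra edge, $G_n$ and $G_m$ can therefore each be coupled to agree whp with $H_1(\lambda)$ and $H_R(\lambda)$, respectively. The multiplicity of the extra edge in $G_n$ is determined by the rest of $G_n$. By (b), we can couple the two experiments so that whp the observations are isomorphic and any given predictor returns the same value in both.

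By (c), whp the two errors then sum to at least $(\Gamma-4)/(U+2)$, and both measures have $v_n\ge v$. Taking expectations on this event proves the lemma.
\end{proof}

The first lower bound needs only matchings.

\begin{theorem}\label{thm:horizon}
Let $F$ be the number of components, of vertices, or of leaves. If $m\ge\delta n\log v$, then $\liminf\Risk_F(n,m,v)>0$.
\end{theorem}
\begin{proof}
Let $L:=\lceil2\log v\rceil$ and $\alpha:=\min(\delta,1)/200$. For integers $|i|\le L$ put
\[
w_i:=\binom{2L}{L+i}\Big/\binom{2L}L,\qquad x_i:=\alpha(1+i^2),\qquad y_i:=x_i/R.
\]
For large $v$ we have $y_i\le0.03L$. A finite difference of order $2L$ annihilates polynomials of smaller degree, so
\begin{equation}\label{eq:moments}
\sum_i(-1)^iw_iy_i^q=0\qquad(0\le q<L).
\end{equation}
The design $\lambda^+$ consists of disjoint edges: independently for each even $i$, it has $\Poi(2vw_i/y_i)$ edges of intensity $y_i$. The design $\lambda^-$ uses odd $i$ instead.

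The expected total intensity is at most $2v(2L+1)$. In either design, the edges with $|i|\le1$ have intensities tending to zero and whp total intensity at least $v$. Such an edge contributes $2(1-\ee^{-y_i})\ge y_i$ expected vertices. This proves (a).

The numbers of edges of multiplicity $p=1,2,\ldots$ in $H_1(\lambda^\pm)$ are independent Poisson variables, with means
\[
a_p^\pm=2v\sum_{i:\,(-1)^i=\pm1}w_i\,\ee^{-y_i}y_i^{p-1}/p!.
\]
Expand the exponentials. By \eqref{eq:moments}, the terms of degree less than $L$ cancel in $a_p^+-a_p^-$. The absolute values of the coefficients of $y^q$ in $\ee^{-y}y^{p-1}/p!$ sum over $p$ to at most $2^q/q!$. Hence the distance in (b) is at most
\[
\sum_p|a_p^+-a_p^-|\le2v(2L+1)\sum_{q\ge L}\frac{(0.06L)^q}{q!}\le4v(2L+1)\ee^{-L}\to0.
\]

The number of distinct edges of $H_R(\lambda^\pm)$ is Poisson. Since $w_i\le1$ and $w_i\to1$ for fixed $i$, dominated convergence shows that its mean is $2Rv(b^\pm+o(1))$, where
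\[
b^\pm:=\sum_{i\in\mathbb Z:\,(-1)^i=\pm1}\frac{1-\ee^{-\alpha(1+i^2)}}{\alpha(1+i^2)}.
\]
Moreover,
\[
b^+-b^-=\int_0^1\ee^{-\alpha u}\sum_{i\in\mathbb Z}(-1)^i\ee^{-\alpha ui^2}\,du>0,
\]
by Gauss's identity $\sum_{i\in\mathbb Z}(-1)^iz^{i^2}=\prod_{i\ge1}(1-z^i)/(1+z^i)$ for $0<z<1$. Each of the three statistics is once or twice the number of distinct edges. Thus (c) holds with $\Gamma=Rv(b^+-b^-)$ and $U=5Rvb^+$.
\end{proof}

For matchings and bounded $R$, Theorem~\ref{thm:local} predicts $K$ with polynomially small error. For general graphs this is impossible. We will construct rings that are broken in the observed graph and closed in the future one, and show that the broken pieces do not reveal how many rings there are.

\begin{theorem}\label{thm:accuracy}
There is $c_\delta>0$ such that, if $m\ge(1+\delta)n$, then eventually
\[
\Risk_K(n,m,v)\ge\frac{c_\delta}{\log v\,(\log\log v)^{2+1/\delta}}.
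\]
\end{theorem}
\begin{proof}
Set
\begin{gather*}
Q:=\lceil v\rceil,\qquad\ell:=\lceil8\log v\rceil,\qquad h:=\lceil3\log(2\ell)\rceil,\\
\varphi:=(2h)^{-1/\delta},\qquad\gamma:=\varphi^{1+\delta}.
\end{gather*}
A \emph{bead} consists of a left and a right terminal joined by $h$ internally disjoint paths. The path lengths are independent, and equal $l\ge1$ with probability $\gamma(1-\gamma)^{l-1}$. Every edge has intensity $\log(1/\varphi)$. Paths of length one may be parallel. We keep them distinct in the argument and add their intensities in the design, which does not change the law of $H_t$.

A \emph{ring} is a cyclic sequence of independent beads, with each right terminal identified with the next left terminal. Both designs consist of $Q$ independent disjoint blocks. A block of $\lambda^+$ is a pair of disjoint rings of $\ell$ beads each, and a block of $\lambda^-$ is one ring of $2\ell$ beads.

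The number of edges in a block has mean
\[
D:=2\ell h/\gamma=\ell(2h)^{2+1/\delta}
\]
and second moment at most $2D^2$. It is an upper bound for the number of vertices in the block. Condition (a) holds, because the expected total intensity is $QD\log(1/\varphi)=o(v^2)$ and each of the $2\ell Q$ terminals appears with probability tending to one.

Call a path \emph{broken} if one of its edges has multiplicity zero, and call a bead broken if all its paths are. If each edge has multiplicity zero with probability $\psi$, a path is unbroken with probability
\[
\sum_{l\ge1}\gamma(1-\gamma)^{l-1}(1-\psi)^l=\frac{\gamma(1-\psi)}{\psi+\gamma(1-\psi)}.
\]
In $H_1$ we have $\psi=\varphi$, so this is at most $\gamma/\varphi=1/(2h)$, and a bead is broken with probability at least $\frac12$. In $H_R$ we have $\psi=\varphi^R\le\gamma\le\frac12$, so it is at least $\frac13$. The probability $q$ that a bead is unbroken in $H_R$ therefore satisfies $q\ge1-(2/3)^h\ge1-1/(2\ell)$.

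We next prove (b). Record a path in $H_1$ as the word of its edge multiplicities, read from left to right. If $\pi$ is the law of one multiplicity, the word $k_1\cdots k_l$ has probability
\[
\frac\gamma{1-\gamma}\prod_{i=1}^l(1-\gamma)\pi(k_i).
\]
Write two broken words as $x0y$ and $x'0y'$, displaying their first zeros. Replacing them by $x0y'$ and $x'0y$ is an involution that preserves the product of their probabilities. Doing this for each pair of corresponding paths turns two broken beads $\beta,\beta'$ into two broken beads $\tilde\beta,\tilde\beta'$.

Now let $(\beta_1,\ldots,\beta_\ell,\beta_1',\ldots,\beta'_\ell)$ be independent beads, recorded in this way. If $i$ is the first index at which both $\beta_i$ and $\beta_i'$ are broken, map this sequence to
\[
(\beta_1,\ldots,\beta_{i-1},\tilde\beta_i,\beta'_{i+1},\ldots,\beta'_\ell,\ \beta'_1,\ldots,\beta'_{i-1},\tilde\beta'_i,\beta_{i+1},\ldots,\beta_\ell).
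\]
If there is no such index, leave it unchanged. The map preserves $i$, is an involution and preserves probabilities. Its output is therefore again a sequence of independent beads.

Use the input to form two short rings and the output to form one long ring. When $i$ exists, the resulting multigraphs are isomorphic. Indeed, each is the disjoint union of two chains. One chain consists of the right parts of the paths of $\beta_i$, then $\beta_{i+1},\ldots,\beta_\ell,\beta_1,\ldots,\beta_{i-1}$, then the left parts of the paths of $\beta_i$. The other is the same with primes. Over all blocks, the coupling fails with probability at most $Q(3/4)^\ell\le Qv^{-2}\to0$.

For (c), temporarily count the isolated vertices of the design as components of $H_R$. The number of components containing no terminal is a sum of contributions from single beads. In each ring, the number of components containing a terminal is the number of broken beads, plus one if no bead is broken. The expected number of isolated vertices, which we must subtract again, is the same for the two designs. Consequently,
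\[
\E[K(H_R(\lambda^+))]-\E[K(H_R(\lambda^-))]=Q(2q^\ell-q^{2\ell})\ge Qq^\ell\ge Q/2.
\]
By independence of the blocks, the two component counts and the total numbers of edges in the designs have variance at most $2QD^2=o(Q^2)$. Chebyshev's inequality gives (c) with $\Gamma=Q/4$ and $U=2QD$. The risk is thus at least $(1-o(1))/(16D)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $v\to\infty$ and $m\ge n\ge v^2$. If $F$ is the number of components, of vertices, or of leaves, then
\[
\Risk_F(n,m,v)\to0\quad\Longleftrightarrow\quad m=o(n\log v).
\]
If $m/n$ tends to a constant greater than one, then $\Risk_K(n,m,v)=(\log v)^{-1+o(1)}$.
\end{corollary}
\begin{proof}
The numbers of vertices and leaves are sums of type counts, so sufficiency follows from Theorems~\ref{thm:local} and~\ref{thm:components}. For necessity, apply Theorem~\ref{thm:horizon} along a subsequence. The last claim combines Theorems~\ref{thm:components} and~\ref{thm:accuracy}.
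\end{proof}

Although the number of components can be predicted far ahead, the size of the largest one cannot.

\begin{theorem}\label{thm:giant}
Let $F$ be the number of vertices in a largest component. If $m\ge(1+\delta)n$, then $\Risk_F(n,m,v)\ge\frac12-o(1)$.
\end{theorem}
\begin{proof}
Let $\lambda^+$ be a path of $\ell:=\lceil2v\rceil$ edges, each of intensity $y:=(\log\ell)/(1+\delta/2)$. Obtain $\lambda^-$ by setting each intensity to zero independently with probability $\varepsilon:=(\log\ell)/\ell$. Condition (a) is immediate.

For one edge of $H_1$, the $\chi^2$ divergence of the second law from the first is $\varepsilon^2(\ee^y-1)$. For the whole path it is therefore at most $\exp(\ell\varepsilon^2\ee^y)-1$, which tends to zero. This gives (b).

Since $\ell\ee^{-Ry}\to0$, whp $H_R(\lambda^+)$ contains the entire path. Divide the path into intervals of $\lceil\ell/\sqrt{\log\ell}\rceil$ edges and one shorter remainder. The probability that some full interval has no zero intensity in $\lambda^-$ is at most $\sqrt{\log\ell}\,\ee^{-\sqrt{\log\ell}}\to0$. Thus whp all components of $H_R(\lambda^-)$ have $o(\ell)$ vertices. Condition (c) holds with $U=\ell+1$ and $\Gamma=(1-o(1))\ell$.
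\end{proof}

\appendix

\section{De-Poissonization}\label{app:depois}

\begin{proof}[Proof of Proposition~\ref{prop:discrete}]
Since $\kappa\le(\log v_n)/400$, we have $v_n^{-1/4}\le\ee^{-\kappa}$. Chebyshev's inequality gives $P(N>n)\le2/n\le4/v_n$. With Lemma~\ref{lem:vertices} this yields $P(\mathcal E^c)\le20/v_n\le20\ee^{-\kappa}$.

On $\mathcal E$, the variable $\log|V_n|$ exceeds $\log(v_n/2)$ by between zero and $\log4$. Every value that $k$ can take on $\mathcal E$ therefore lies in $\{\kappa,\kappa+1\}$ and satisfies $\ee^{50kr}\le(2v_n)^{1/4}$.

For the analysis, define $\xi$ on $\{N>n\}$ using $N$ fresh points. Then $\xi$ has the law of $\xi_{n/2}$. Apply Theorem~\ref{thm:extra} with $s=n/2$ to each of the at most two possible values of $k$, and add the bounds. This gives
\[
\E\bigl[1_{\mathcal E}|\hat F-f(m)|\bigr]\le2b\bigl(\ee^{-\kappa}v_m+2^{1/4}v_n^{3/4}\bigr)\le6b\,\ee^{-\kappa}v_m.
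\]

We turn to $F(\eta_m)$. By exchangeability and Lemma~\ref{lem:stable},
\[
\E|F(\eta_l)-F(\eta_{l-1})|\le16^jb\,v_l/l.
\]
Let $N'\sim\Poi(m)$ be independent of the points. Using $v_l/l\le v_m/m$ for $l>m$ and $v_l\le v_m$ for $l\le m$, we obtain
\[
\E|F(\eta_{N'})-F(\eta_m)|\le16^jb\,v_m\,\E\left[\frac{(N'-m)_+}m+\frac{(m-N')_+}{N'+1}\right].
\]
The first term in the bracket has expectation at most $m^{-1/2}$. Since $P(N'=i)/(i+1)=P(N'=i+1)/m$, the second has expectation at most $\E[(m+1-N')_+]/m\le2m^{-1/2}$. Lemma~\ref{lem:stable} also gives $\E|F(\eta_{N'})-f(m)|\le16^jb\sqrt{v_m}$. As $m\ge v_m/2$, $v_m\ge v_n$ and $16^j\le v_n^{1/4}$, we conclude that
\[
\E|F(\eta_m)-f(m)|\le(3\sqrt2+1)16^jb\sqrt{v_m}\le6b\,v_mv_n^{-1/4}\le6b\,\ee^{-\kappa}v_m.
\]
Inequality \eqref{eq:discrete} follows from the triangle inequality, because $|V_m|\ge v_m/2$ on $\mathcal E$.
\end{proof}

\section{Estimates for the Smoothed Weights}\label{app:smooth}

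\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\rho:=12k$ and $\Pi\sim\Poi(\rho)$. Markov's inequality gives
\[
|g(i)|\le r^iP(\Pi\ge i)\le r^i(4r)^{-i}\,\E[(4r)^\Pi]\le4^{-i}\ee^{48kr}.
\]
For the second claim define the entire functions
\[
\phi(y):=\sum_{i\ge0}\frac{(-y)^i}{i!}P(\Pi\ge i+2k),\qquad
\psi(y):=\sum_{i\ge0}\frac{(-y)^i}{i!}P(\Pi=i+2k).
\]
Then $\phi+\phi'=\psi$, and so
\begin{equation}\label{eq:ode}
\phi(y)-\ee^{-y}=-P(\Pi<2k)\,\ee^{-y}+\int_0^y\ee^{-(y-u)}\psi(u)\,du.
\end{equation}
The power series of the Bessel function shows that, for $u>0$,
\[
\psi(u)=\ee^{-\rho}(\rho/u)^kJ_{2k}(2\sqrt{\rho u}).
\]
For $x\ge0$ we have $|J_{2k}(x)|\le1$ and $|J_{2k}(x)|\le(x/2)^{2k}/(2k)!$ \cite{DLMF}. Using $(2k)!\ge(2k/\ee)^{2k}$, we get
\[
|\psi(u)|\le\ee^{-12k}\min\bigl\{(6\ee)^{2k},(12k/u)^k\bigr\}.
\]
Put $\omega(u):=(1+u/(2k))^k$. This is at most $2^k$ for $u\le2k$ and at most $(u/k)^k$ for $u\ge2k$. Hence
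\[
\omega(u)|\psi(u)|\le(72\ee^{-10})^k\le256^{-k}.
\]
The Chernoff bound also gives $P(\Pi<2k)\le\ee^{-12k}(6\ee)^{2k}\le256^{-k}$.

Since $(\log\omega)'\le\frac12$, we have $\omega(y)\le\omega(u)\ee^{(y-u)/2}$ for $0\le u\le y$. Multiplying \eqref{eq:ode} by $\omega(y)$ therefore gives
\[
\omega(y)\,|\phi(y)-\ee^{-y}|\le256^{-k}\left(1+\int_0^y\ee^{-(y-u)/2}\,du\right)\le3\cdot256^{-k}.
\]
Finally, $\E[g(\Poi(\lambda))]=\ee^{-\lambda}\phi((r-1)\lambda)$ and $\ee^{-\lambda}\omega(r\lambda)\le\omega((r-1)\lambda)$. Taking $y=(r-1)\lambda$ completes the proof.
\end{proof}

\end{document}
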